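# Sparse Approximate Inverse Preconditioning as a Direct Method for Matrices of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse approximate inverse is applied by a single sparse matrix-vector product, but little is known about how many nonzeros it needs to deliver a given iteration count. A preconditioner $P$ with $\|I-PA\|_2\le 1/2$ may have to be half full even when $A$ is tridiagonal.

We show that allowing logarithmically many iterations removes this obstacle. Let $A$ be any nonsingular $n\times n$ matrix with a bounded number of nonzeros per row and column. Let $f$ be the size of a symbolic Cholesky factor of its symmetrized pattern. For every $s\ge2$ we construct one explicit matrix $P$ with $O(sf)$ nonzeros such that $(I-PA)^k=0$ for $k=2\lceil\log n/\log s\rceil+1$. In exact arithmetic, GMRES and the stationary iteration therefore terminate within $k$ iterations. For $s\ge\log n$, we prove that this tradeoff is optimal in the worst case, up to a constant factor in $k$. After diagonal scaling, significands of $O(\log(n\kappa_2(A)))$ bits suffice to store $P$ and use it within mixed precision iterative refinement.

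## 1. Introduction

We study explicit preconditioning of a sparse linear system $Ax=b$, where $A\in\mathbb R^{n\times n}$ is nonsingular. An explicit preconditioner, or sparse approximate inverse (SPAI), is a single sparse matrix $P$ that is applied by multiplication. It needs no triangular solves and no hierarchy of grids, which makes it attractive on parallel hardware.

Carson and Khan [8] brought such preconditioners into mixed precision GMRES-based iterative refinement and analyzed the precisions required. Their experiments compare the number of nonzeros in $P$ with the number in the LU factors of $A$, and they show the iteration count falling as $P$ grows. As they point out, their analysis does not bound this count. Their comparison leaves a basic question open: how fast can the convergence be with an explicit preconditioner that is about as large as a sparse factorization?

The known facts suggest a pessimistic answer. Inverses of sparse matrices are usually full, and estimates for the decay of their entries deteriorate with the condition number [9]. Even the inverse of one triangular factor is typically much denser than the factor.

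In this work we show that logarithmically many iterations suffice, whatever the values of the entries. Suppose that $A$ has at most $q$ nonzeros in each row and column. Let $f$ be the number of entries in the symbolic Cholesky factor of $|A|+|A^T|$, in any ordering. A solver that works with the symmetrized pattern reserves $2f-n$ entries for $L$ and $U$. For every $s\ge2$ we construct $P$ with

$$
\operatorname{nnz}(P)=O_q(sf),\qquad (I-PA)^k=0,\qquad k=2\left\lceil\frac{\log n}{\log s}\right\rceil+1. \tag{1.1}
$$

No symmetry, definiteness or diagonal dominance is assumed. The result thus covers indefinite Helmholtz, convection-dominated and saddle point problems. Table 1.1 lists the consequences for grid problems. The matrix $P$ need not be close to $A^{-1}$. It uses some entries of the residual as memory, and the repeated product with $P$ carries out forward and back substitution in that memory.

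**Table 1.1.** *Nonzeros in a single explicit preconditioner, and iterations to termination in exact arithmetic, for a fixed stencil on a grid ordered by nested dissection. The second row requires that the factorization exist. In the last row, $\epsilon>0$ is fixed and $n^\epsilon\ge2$.*

| Preconditioner | Two dimensions | Three dimensions | Iterations |
|---|---|---|---|
| $A^{-1}$ | $O(n^2)$ | $O(n^2)$ | $1$ |
| Inverse of one block triangular factor | $O(n^{3/2})$ | $O(n^{5/3})$ | $O(\log n)$ |
| (1.1) with $s=2$ | $O(n\log n)$ | $O(n^{4/3})$ | $O(\log n)$ |
| (1.1) with $s=n^\epsilon$ | $O(n^{1+\epsilon}\log n)$ | $O(n^{4/3+\epsilon})$ | $2\lceil1/\epsilon\rceil+1$ |

Section 2 gives background and related work. In Section 3 we prove (1.1) and analyze the use of $P$ in finite precision. In Section 4 we show that the order of $k$ in (1.1) cannot be improved in the worst case when $s\ge\log n$. Section 5 discusses limitations and open problems.

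## 2. Background and related work

### 2.1. Notation

Throughout, $n\ge2$ and logarithms are natural. A norm without a subscript is the 2-norm. We write

$$
\kappa_2(A)=\|A\|\|A^{-1}\|,\qquad
\operatorname{cond}(A)=\big\||A^{-1}||A|\big\|_\infty,\qquad
\operatorname{cond}(A,x)=\frac{\big\||A^{-1}||A||x|\big\|_\infty}{\|x\|_\infty}.
$$

The symbols $O_q$ and $O_\Delta$ hide factors bounded by a polynomial in $q$ and $\Delta$, respectively. The graph of $A$ joins distinct vertices $i$ and $j$ when $a_{ij}\ne0$ or $a_{ji}\ne0$. Computed quantities carry hats. Following [8], we speak of *steps* of the outer refinement and *iterations* of the inner solver.

### 2.2. Sparse approximate inverse preconditioners

Standard constructions, such as that of Grote and Huckle [13], try to make $I-PA$ or $I-AP$ small; see [3] for a survey. The stationary iteration

$$
x_{t+1}=x_t+P(b-Ax_t) \tag{2.1}
$$

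converges rapidly if $\|I-PA\|\le1/2$. However, this condition can force $P$ to be dense on any connected graph.

To see this, let $A$ be the graph Laplacian plus $\tau I$, let $\mathbf 1$ be the vector of ones, and suppose that $E=I-PA$ has norm at most $1/2$. As $\tau\to0^+$,

$$
P=(I-E)A^{-1}=(n\tau)^{-1}(I-E)\mathbf 1\mathbf 1^T+O(1),
$$

uniformly in $E$. At most $4n/9$ entries of $E\mathbf 1$ exceed $3/4$ in modulus. For small $\tau$, at least half of the rows of $P$ are therefore full.

We ask instead that $(I-PA)^k=0$. Then (2.1) reaches the solution in $k$ iterations from every starting vector. The minimal polynomials of $PA$ and $AP$ divide $(1-\lambda)^k$, so left- and right-preconditioned GMRES also terminate within $k$ iterations.

### 2.3. Sparse elimination

Let $G$ be a graph whose vertices $1,\dots,n$ are numbered in elimination order. Let $T_v$ be the component containing $v$ in the subgraph induced by $\{1,\dots,v\}$. Let $S_v$ be the set of vertices outside $T_v$ that have a neighbor in $T_v$. Column $v$ of the symbolic Cholesky factor has $c_v=1+|S_v|$ entries. The *fill* and the *work* of the ordering are

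$$
f=\sum_v c_v,\qquad \phi=\sum_v c_v^2 .
$$

The elimination forest gives $v$ the parent $\min S_v$ whenever $S_v\ne\emptyset$. It is standard [17] that $T_v$ consists of $v$ and its descendants, and that $S_v\subseteq\{p\}\cup S_p$ when $p$ is the parent of $v$. Nested dissection gives $f=O(n\log n)$ for planar graphs and two-dimensional grids, and $f=O(n^{4/3})$ for three-dimensional grids [12, 16].

A *tree decomposition* of $G$ attaches a set of vertices, called a bag, to each node of a tree. Every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The sets $\{v\}\cup S_v$ form a tree decomposition once the trees of the elimination forest are joined arbitrarily.

A *tree partition* divides the vertices into disjoint blocks, possibly empty, indexed by a rooted tree. Every edge must lie within a block or join a block to its parent. The root has depth zero.

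### 2.4. Mixed precision iterative refinement

A refinement step computes $r_i=b-Ax_i$ in precision $u_r$ and stores it in the working precision $u$. It then solves $Ad_i=r_i$ approximately and forms $x_{i+1}=x_i+d_i$ in precision $u$. We use the following form of a result of Carson and Higham.

**Theorem 2.1** ([7, Corollary 3.3]). *Let $A$ be nonsingular with at most $q$ nonzeros per row. Suppose that every computed correction satisfies $\|\widehat d_i-d_i\|_\infty\le\psi\|d_i\|_\infty$, where $d_i=A^{-1}\widehat r_i$. If $2u\operatorname{cond}(A)+\psi$ is sufficiently less than one, then each step reduces the forward error by approximately this factor or better, until*

$$
\frac{\|x-\widehat x\|_\infty}{\|x\|_\infty}\lesssim 4(q+1)u_r\operatorname{cond}(A,x)+u .
$$

### 2.5. Related work

Khan and Carson [14] extend [8] to entries stored in several precisions. Brarda et al. [5] choose the entries of inverse factors by spectral objectives. Bridson and Tang [6] combine approximate inverses with multiresolution transforms, which gives a product of operators.

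Short products of *different* sparse matrices that represent an inverse are well known. Examples are partitioned inverses [1] and parallel nested dissection [21]. Bornstein et al. [4] parallelize an elimination order while increasing its fill by only a constant factor. Our problem is more restrictive: the same $n\times n$ matrix is used in every iteration, and the only state is the iterate.

Preconditioners that give a minimal polynomial of low degree were studied by Murphy, Golub and Wathen [20]; these are applied through exact block solves. Nilpotent iterations for individual triangular factors appear in [2]. The best general bounds for a single explicit matrix that we can extract from earlier work come from inverting one block triangular factor. On grids, such inverses have the sizes given by Tufo and Fischer [23], which appear in the second row of Table 1.1.

Three ideas in our proofs come from elsewhere. Lemma 3.3 adapts the tree partition argument of Ding and Oporowski [10] and Wood [24], adding control of the depth and of power sums of the block sizes. The recurrence in Lemma 3.4 is a state observer in the sense of control theory [18]. The dimension count in Section 4 is a form of the method of Shoup and Smolensky [22], applied to a variant of Leighton's tree of meshes [15].

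## 3. Construction and analysis of the preconditioner

Our goal is the following theorem.

**Theorem 3.1.** *Let $A\in\mathbb R^{n\times n}$ be nonsingular with at most $q$ nonzeros in each row and column. Suppose that its graph has an ordering with fill $f$ and work $\phi$. For every $s\ge2$ there is a matrix $P\in\mathbb R^{n\times n}$ with $O_q(sf)$ nonzeros such that*

$$
(I-PA)^k=0,\qquad k=2\lceil\log n/\log s\rceil+1 .
$$

*After a symbolic phase that uses only the pattern and the ordering, $P$ can be formed in $O_q(s^2\phi)$ arithmetic operations.*

For $s=2$, both the storage and the numerical setup cost are within a factor $O_q(1)$ of those of the factorization. We first turn the ordering into a shallow tree partition, and then build $P$ from that partition.

### 3.1. A shallow tree partition

To treat storage and work together, let $a\in\{2,3\}$ and put $f_a=\sum_v c_v^{a-1}$. Thus $f_2=f$ and $f_3=\phi$.

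**Lemma 3.2.** *A graph of maximum degree at most $\Delta$, where $\Delta\ge1$, has a tree decomposition whose bags satisfy $\sum_x|\mathcal B_x|^a=O_\Delta(f_a)$ for both $a=2$ and $a=3$.*

*Proof.* Let $m_v$ be the number of edges leaving $T_v$, so that $|S_v|\le m_v\le\Delta|S_v|$. Let $\sigma_v$ be the sum of $m_x$ over the children $x$ of $v$. An edge leaving such a $T_x$ either ends at $v$ or leaves $T_v$. Hence

$$
\sigma_v\le m_v+\Delta\le\Delta c_v,\qquad \sigma_v^a-m_v^a\le a\Delta\,\sigma_v^{a-1}.
$$

At each vertex that has children, call one child with largest $m_x$ *heavy* and the others *light*. Expanding the power gives

$$
\sigma_v^a\ge\sum_{x\text{ child of }v}m_x^a+\sum_{x\text{ light child of }v}m_x^a .
$$

We sum over $v$. Since roots have $m_v=0$, we obtain

$$
\sum_{x\text{ light}}m_x^a\le\sum_v(\sigma_v^a-m_v^a)\le a\Delta^af_a. \tag{3.1}
$$

The edges to heavy children divide the forest into paths. Cut each path into segments, starting from the bottom. A segment is closed at its $i$th vertex $v$ as soon as $c_v\le i$ or the path ends. In a segment $K$, the vertex in position $i<|K|$ has $c_v\ge i+1$, and the last vertex has $c_v\ge1$. Therefore

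$$
\sum_{v\in K}c_v^{a-1}\ge\sum_{i=1}^{|K|}i^{a-1}\ge|K|^a/a. \tag{3.2}
$$

Now contract every segment in the decomposition with bags $\{v\}\cup S_v$. A segment $K$ with top vertex $x$ receives the bag $K\cup S_x$. Either $|S_x|<|K|$, or $x$ is light and $|S_x|\le m_x$. The claim follows from (3.1) and (3.2). ∎

**Lemma 3.3.** *Let a graph of maximum degree at most $\Delta$ have a tree decomposition with bags $\mathcal B_x$. For any $s\ge2$ and $\beta\ge1$ it has a tree partition, with blocks labeled fine or coarse, such that:*

1. *every fine block is a leaf and has at most $\beta$ vertices;*
2. *there are at most $2n/\beta$ coarse blocks, each of depth less than $\log n/\log s$;*
3. *$\sum_{K\text{ coarse}}|K|^a=O_\Delta(s^{a-1})\sum_x|\mathcal B_x|^a$ for $a=2,3$.*

*Proof.* We use a standard fact. In a tree with nonnegative node weights, one can delete at most $m$ nodes so that every remaining component has at most a fraction $1/m$ of the total weight. It suffices to delete repeatedly a lowest node whose remaining subtree exceeds this fraction.

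The construction is recursive. A call receives vertex sets $\mathcal N\subseteq\mathcal V$ and a subtree $\mathcal T$ of the decomposition tree. This subtree contains every node whose bag meets $\mathcal V$. The first call receives all vertices, the whole tree, and $\mathcal N=\emptyset$.

If $|\mathcal V|\le\beta$, the call returns the fine block $\mathcal V$. Otherwise, let $\mathcal N^+$ be the set of vertices in $\mathcal V$ with a neighbor in $\mathcal N$. Assign each vertex of $\mathcal V$ to one node whose bag contains it. Delete a set $\mathcal Z$ of at most $s+8\Delta^2$ nodes so that each component $\mathcal T_i$ of $\mathcal T\setminus\mathcal Z$ is assigned at most $|\mathcal V|/s$ vertices of $\mathcal V$ and at most $|\mathcal N^+|/(8\Delta^2)$ vertices of $\mathcal N^+$. The call creates the coarse block

$$
K=\mathcal N\cup\mathcal Q,\qquad \mathcal Q=\mathcal V\cap\bigcup_{x\in\mathcal Z}\mathcal B_x .
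$$

Each vertex of $\mathcal V\setminus K$ has all its bags in a single component $\mathcal T_i$. This divides $\mathcal V\setminus K$ into sets $\mathcal V_i$ with no edges between them. Let $\mathcal N_i$ be the set of vertices in $\mathcal V_i$ with a neighbor in $K$. The children of $K$ are produced by the calls on $(\mathcal N_i,\mathcal V_i,\mathcal T_i)$ for nonempty $\mathcal V_i$. The $i$th child block contains $\mathcal N_i$, so the result is a tree partition, and item 1 holds.

A coarse call at depth $j$ has $1<|\mathcal V|\le n/s^j$, which bounds its depth. Since $s\ge2$, the calls with $2^l\beta<|\mathcal V|\le2^{l+1}\beta$ have disjoint sets $\mathcal V$, so there are at most $n/(2^l\beta)$ of them. Summing over $l\ge0$ proves item 2.

For item 3, write $|\mathcal N_i|\le y_i+y_i'$, where $y_i$ and $y_i'$ count the neighbors of $\mathcal N$ and of $\mathcal Q$ in $\mathcal V_i$. Then

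$$
y_i\le\frac{|\mathcal N|}{8\Delta},\qquad \sum_iy_i\le\Delta|\mathcal N|,\qquad \sum_iy_i'\le\Delta|\mathcal Q|.
$$

Using $(y+y')^a\le4(y^a+y'^a)$, we get

$$
\sum_i|\mathcal N_i|^a\le\tfrac12|\mathcal N|^a+4\Delta^a|\mathcal Q|^a .
$$

Summing over all coarse calls gives $\sum|\mathcal N|^a\le8\Delta^a\sum|\mathcal Q|^a$. Finally,

$$
|\mathcal Q|^a\le(s+8\Delta^2)^{a-1}\sum_{x\in\mathcal Z}|\mathcal B_x|^a,
$$

and the sets $\mathcal Z$ of different calls are disjoint. ∎

### 3.2. The preconditioner

For now, let $A$ be symmetric positive definite with unit diagonal, and let its graph have maximum degree at most $\Delta$. Fix a tree partition in which every fine block is a leaf and every coarse block has depth less than an integer $h\ge1$. Let $\mathcal F$ and $\mathcal C$ be the unions of the fine and the coarse blocks, and let $J_F$ and $J_C$ be the corresponding diagonal projectors. We assume that

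$$
|\mathcal C|\le\frac{n}{2\Delta+2}. \tag{3.3}
$$

Write $A=A_D+B+B^T$. Here $A_D$ is block diagonal, and $B$ contains the entries whose row block is the parent of their column block. Eliminating from the leaves upward gives positive definite pivot blocks. They form the block diagonal matrix $D$ satisfying

$$
D=A_D-BD^{-1}B^T. \tag{3.4}
$$

The last term is block diagonal because each block has only one parent. With $X=-BD^{-1}$ and $Y=-B^TD^{-1}$, we have

$$
A=(D+B)D^{-1}(D+B^T)=(I-X)(I-Y)D. \tag{3.5}
$$

Multiplication by $X$ moves the support of a vector one level toward the root. Multiplication by $Y$ moves it one level away from the root.

At least $n-(\Delta+1)|\mathcal C|$ vertices are neither in $\mathcal C$ nor adjacent to it. By (3.3), a greedy choice among them gives an independent set $\mathcal W$ with $|\mathcal W|=|\mathcal C|$. Choose any bijection $\omega:\mathcal C\to\mathcal W$. Let $R$ be the $n\times n$ matrix with $R_{i,\omega(i)}=1$ for $i\in\mathcal C$ and zeros elsewhere. We define

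$$
P=\big(I+R^T(D+B+B^T)\big)D^{-1}(J_F+R)-R^T. \tag{3.6}
$$

The idea is as follows. Forward substitution would turn a residual $r$ into $z=(I-X)^{-1}r$. The fine entries of $z$ equal those of $r$, but the coarse entries are not directly available. The iteration keeps an estimate of $z_i$ in the residual entry $r_{\omega(i)}$. The matrix $R$ reads these estimates, and $R^T$ overwrites them.

**Lemma 3.4.** *Let $k=2h+1$. The matrix (3.6) satisfies:*

1. *$\operatorname{nnz}(P)\le(\Delta+3)\sum_K|K|^2$, where the sum is over all blocks;*
2. *$(I-PA)^k=0$;*
3. *$\|P\|=O(\kappa_2(A))$, and $\|(I-PA)^t\|=O_\Delta(k^2\kappa_2(A))$ for all $t\ge0$.*

*Proof.* Put $\Sigma=\sum_K|K|^2\ge n$. Each row of $J_F+R$ has one nonzero, so $D^{-1}(J_F+R)$ has at most $\Sigma$ nonzeros. Its product with $R^T(B+B^T)$ has at most $\Delta\Sigma$. The remaining terms in (3.6) sum to $R^TR-R^T$, which has at most $2n$ nonzeros. This proves item 1.

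For item 2 we need the identities

$$
J_FX=0,\qquad YJ_F=0,\qquad R=J_CRJ_F,\qquad RY=0,\qquad RDR^T=J_C. \tag{3.7}
$$

The first two hold because fine blocks are leaves, and the third because $\mathcal W\subseteq\mathcal F$. The fourth holds because $\mathcal W$ has no neighbor in $\mathcal C$. For the last, $D$ agrees with $A$ on leaf blocks, and $A(\mathcal W,\mathcal W)=I$.

Let $e_{t+1}=(I-PA)e_t$ with $e_0$ arbitrary, and define

$$
r_t=Ae_t,\qquad z_t=(I-Y)De_t,\qquad w_t=Rz_t,\qquad \delta_t=w_t-J_Cz_t .
$$

Both $w_t$ and $\delta_t$ are supported in $\mathcal C$. By (3.5), $r_t=(I-X)z_t$, and so $J_Fr_t=J_Fz_t$. The vector $v_t=(J_F+R)r_t$ therefore satisfies

$$
v_t=J_Fz_t+w_t=z_t+\delta_t,\qquad Yv_t=Yw_t .
$$

Since $(D+B+B^T)D^{-1}=I-X-Y$, formula (3.6) gives $Pr_t=D^{-1}v_t-R^Tg_t$, where

$$
g_t=J_C\big(r_t-(I-X-Y)v_t\big)=J_CYw_t-(I-X)\delta_t .
$$

The vector $DR^Tg_t$ is supported in $\mathcal F$, so $Y$ annihilates it. Consequently,

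$$
z_{t+1}=z_t-(I-Y)v_t+DR^Tg_t=Yw_t-\delta_t+DR^Tg_t .
$$

Multiplying by $R$ and using (3.7) gives $w_{t+1}=g_t$. Multiplying by $J_C$ gives $J_Cz_{t+1}=J_CYw_t-\delta_t$. We arrive at the triangular recurrence

$$
\begin{aligned}
\delta_{t+1}&=X\delta_t,\\
w_{t+1}&=J_CYw_t-(I-X)\delta_t,\\
z_{t+1}&=Yw_t-\delta_t+DR^Tw_{t+1}.
\end{aligned}\tag{3.8}
$$

Coarse blocks have depth less than $h$. The first line therefore gives $\delta_t=0$ for $t\ge h$. The second then gives $w_t=0$ for $t\ge2h$, and the third gives $z_{2h+1}=0$. Hence $e_{2h+1}=0$, which proves item 2.

For item 3, note that (3.5) can be written as $A=(I-X)D(I-X)^T$. The matrix

$$
Z=D^{-1/2}(I-X)^{-1}=\sum_{j\ge0}D^{-1/2}X^j
$$

thus has norm $\|A^{-1}\|^{1/2}$. When rows and columns are grouped by depth, each $D^{-1/2}X^j$ is a single block diagonal of $Z$, so its norm is at most $\|Z\|$. Since $D^{-1}Y=X^TD^{-1}$, it follows that

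$$
\|D^{-1}Y^iX^j\|=\|(D^{-1/2}X^i)^T(D^{-1/2}X^j)\|\le\|A^{-1}\|\qquad(i,j\ge0). \tag{3.9}
$$

The same grouping gives $\|B\|\le\|A\|$, and (3.4) gives $\|D\|\le\|A\|$. Moreover, $1\le\|A\|\le\Delta+1$. The bound on $\|P\|$ now follows from (3.6) and the case $i=j=0$ of (3.9).

Since $z_0=(D+B^T)e_0$, both $w_0$ and $\delta_0$ have norm at most $4\|A\|\|e_0\|$. Using $Y=YJ_C$, we can solve (3.8) as $w_t=J_C\widetilde w_t$, with

$$
\widetilde w_t=Y^tw_0-\sum_{j=0}^{t-1}Y^{t-1-j}(I-X)X^j\delta_0 .
$$

Because $Y^{h+1}=0$, we then have

$$
e_{t+1}=\sum_{i=0}^{h}D^{-1}Y^i\big(Y\widetilde w_t-X^t\delta_0\big)+R^T\widetilde w_{t+1}.
$$

For $t<k$, the right-hand side expands into $O(k^2)$ terms. By (3.9) and $\|D\|\le\|A\|$, each has norm $O_\Delta(\kappa_2(A))\|e_0\|$. ∎

A small example illustrates the formula. Take the fine block $\{1,2\}$, the coarse block $\{3\}$, and $\mathcal W=\{1\}$. (Condition (3.3) serves only to guarantee that $\mathcal W$ exists.) Then

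$$
A=\begin{bmatrix}1&-\frac12&0\\-\frac12&1&-\frac12\\0&-\frac12&1\end{bmatrix},\qquad
P=\begin{bmatrix}2&0&-1\\\frac23&\frac43&0\\\frac32&0&0\end{bmatrix},\qquad (I-PA)^3=0 .
$$

Algorithm 3.1 gives the complete construction.

> **Algorithm 3.1.** Construction of $P$
>
> **Input:** nonsingular $A$, an elimination ordering, and $s\ge2$.
>
> 1. Set $M=A$ if $A$ is symmetric positive definite, and $M=A^TA$ otherwise.
> 2. Choose a positive diagonal $\Lambda$ such that $\Lambda M\Lambda$ has unit diagonal.
> 3. Apply Lemma 3.2 to the graph of $A$. If $M=A^TA$, add to each bag all neighbors of its vertices.
> 4. Apply Lemma 3.3 to the graph of $M$, with $\beta$ from (3.10).
> 5. Evaluate (3.4) and (3.6) for $\Lambda M\Lambda$, obtaining $P_0$.
> 6. Return $P=\Lambda P_0\Lambda$ in the first case, and $P=\Lambda P_0\Lambda A^T$ in the second.

*Proof of Theorem 3.1.* The graph of $A$ has degree at most $2q$. We take the graph of $M$ to be structural, ignoring cancellation, and it has degree at most $\Delta=q^2$.

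In the second case, the enlarged bags form a tree decomposition of the graph of $M$. Indeed, if $a_{ij}$ and $a_{il}$ are nonzero, then $j$ and $l$ both enter every bag that contained $i$. Also, the nodes that now contain $j$ form a union of subtrees, each of which meets the original subtree of $j$, so they are connected. Each bag grows by a factor of at most $2q+1$.

In both cases, Lemmas 3.2 and 3.3 give a constant $C_1=O_q(1)$, with $C_1\ge1$ and independent of $\beta$, such that

$$
\sum_{K\text{ coarse}}|K|^a\le C_1s^{a-1}f_a .
$$

Choose

$$
\beta=2(2\Delta+2)^2C_1\,sf/n. \tag{3.10}
$$

By the Cauchy–Schwarz inequality, $|\mathcal C|^2\le(2n/\beta)C_1sf$, which is (3.3). The fine blocks satisfy

$$
\sum_{K\text{ fine}}|K|^a\le n\beta^{a-1}=O_q(s^{a-1}f_a),
$$

where for $a=3$ we use $f^2\le n\phi$.

Lemma 3.4 now applies with $h=\lceil\log n/\log s\rceil$. In both cases,

$$
I-PA=\Lambda\,(I-P_0\Lambda M\Lambda)\,\Lambda^{-1},
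$$

so $(I-PA)^k=0$. Multiplication by $A^T$ increases the number of nonzeros by a factor of at most $q$. Finally, inverting the pivot blocks costs $O(\sum_K|K|^3)$ operations, and all other products cost $O_q(\sum_K|K|^2)$. ∎

### 3.3. Iterative refinement in finite precision

Rounding destroys nilpotency, and the powers of a nilpotent matrix can be very large before they vanish. Item 3 of Lemma 3.4 limits this growth. We use it to analyze Algorithm 3.2, in which the stationary iteration takes the place of the inner GMRES solver of [8].

> **Algorithm 3.2.** Iterative refinement with the explicit preconditioner
>
> **Input:** $A$, $b$, $x_0$, an integer $m\ge1$, and $P$ rounded to precision $u_f\ge u$.
>
> For $i=0,1,\dots$ until convergence:
>
> 1. Compute $r_i=b-Ax_i$ in precision $u_r$ and round it to precision $u$.
> 2. Starting from $d=0$, perform $mk$ iterations $d\leftarrow d+P(r_i-Ad)$ in precision $u$.
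> 3. Set $x_{i+1}=x_i+d$ in precision $u$.

We assume the standard floating point model without overflow or underflow, and that the stored preconditioner satisfies $|\widehat P-P|\le u_f|P|$. We also assume that $A$ has been scaled so that $\Lambda=I$ in Algorithm 3.1. Thus a symmetric positive definite $A$ has unit diagonal, and any other $A$ has columns of unit 2-norm. Put $\chi=\kappa_2(A)$ in the first case and $\chi=\kappa_2(A)^2$ in the second.

**Theorem 3.5.** *Let $A$, $P$ and $k$ be as in Theorem 3.1 and Algorithm 3.1, and make the assumptions above. There is a constant $C_q\ge1$, depending only on $q$, with the following property. Define*

$$
\Theta=C_qk^2\chi,\qquad \theta=C_qk^3\chi^2\sqrt n\,(u_f+nu).
$$

*If $\theta\le1/2$, then line 2 of Algorithm 3.2 returns a vector $\widehat d$ with*

$$
\|\widehat d-d\|\le(3\Theta\theta^m+2\theta)\|d\|,\qquad d=A^{-1}\widehat r_i .
$$

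*Proof.* Let $e_t=d-\widehat d_t$ be the error after $t$ iterations, so that $e_0=d$. Put $\rho_t=\|d\|+\|e_t\|$ and $\epsilon=\sqrt n(u_f+nu)$. The scaling gives $\||A|\|\le q$. Lemma 3.4 gives $\|P\|=O_q(\chi)$ and

$$
\Theta_0:=\max_{t\ge0}\|(I-PA)^t\|=O_q(k^2\chi).
$$

The computed inner residual differs from $Ae_t$ by a vector of norm $O_q(u\rho_t)$. Its computed product with $\widehat P$ is an exact product with a matrix $P+\Delta P_t$, where $|\Delta P_t|\le O(u_f+nu)|P|$ and hence $\|\Delta P_t\|=O(\epsilon\|P\|)$. The final addition contributes an error of norm $O_q(u\chi\rho_t)$. Altogether,

$$
e_{t+1}=(I-PA)e_t+\xi_t,\qquad \|\xi_t\|\le\eta\rho_t,\qquad \eta=O_q(\chi\epsilon).
$$

Choose $C_q$ so that $\Theta\ge\Theta_0$ and $\theta\ge k\Theta_0\eta$. By nilpotency, only the last $k$ perturbations contribute to $e_t$, and $e_0$ contributes only when $t<k$. Let $E_j$ be the maximum of $\|e_t\|$ over $jk\le t\le mk$. Then

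$$
E_0\le\Theta\|d\|+\theta(E_0+\|d\|),\qquad E_{j+1}\le\theta(E_j+\|d\|).
$$

The first inequality gives $E_0\le3\Theta\|d\|$. Iterating the second proves the claim. ∎

Theorem 2.1 now applies with $\psi=\sqrt n(3\Theta\theta^m+2\theta)$. For example, suppose that $\sqrt n\,\theta\le1/10$ and $m\ge\log_2(30\sqrt n\,\Theta)$. Then $\psi\le0.3$ and $2u\operatorname{cond}(A)\le0.2$, so the refinement reaches the usual limiting accuracy. Under the stronger condition $\sqrt n\,\Theta\theta\le1/30$, the choice $m=1$ suffices.

For fixed $q$, either condition holds with significands of $O(\log(n\kappa_2(A)))$ bits. They are nevertheless stricter than the condition $u_f\kappa(A)\ll1$ for refinement with LU factors. The quantity $\theta$ involves $u_f\kappa_2(A)^2$ in the positive definite case and $u_f\kappa_2(A)^4$ in general.

## 4. Optimality of the tradeoff

We now show that no other choice of pattern, entries or polynomial improves the order of $k$ in Theorem 3.1 when $s\ge\log n$.

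**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for infinitely many $n$, some nonsingular $A\in\mathbb R^{n\times n}$ has the following properties. It has at most three nonzeros in each row and column, and an ordering with fill $f=O(n\log n)$. If $s\ge2$, $\operatorname{nnz}(P)\le sf$, and $\|p(PA)\|\le1/2$ for a polynomial $p$ of degree at most $k$ with $p(0)=1$, then*

$$
k\ge c\,\frac{\log n}{\log(s\log n)} .
$$

In particular, the bound holds whenever GMRES terminates within $k$ iterations for every right-hand side. The theorem places no restriction on $\kappa_2(A)$.

### 4.1. The matrices

Take a complete 4-ary tree of height $H\ge5$, with $N=4^H$ leaves. Each leaf has one unknown, called its output, and the corresponding row of $A$ is a row of the identity.

A node of height $j\ge1$ has $w=2^j$ outputs. It receives the $2w$ outputs $y_1,\dots,y_{2w}$ of its children and multiplies them by a $w\times2w$ matrix of parameters $\mu_{il}$. To do this sparsely, it uses a $w\times2w$ array of cells. Each cell has two unknowns $\alpha_{il}$ and $\sigma_{il}$, whose equations have the left-hand sides

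$$
\alpha_{il}-\alpha_{i-1,l},\qquad \sigma_{il}-\sigma_{i,l-1}-\mu_{il}\alpha_{il}.
$$

Here $\alpha_{0l}=y_l$ and $\sigma_{i0}=0$. The outputs of the node are the unknowns $\sigma_{i,2w}$. Different nodes have independent parameters, and we write $\mu$ for the collection of all of them.

The resulting matrix $A(\mu)$ has order $n=(4H+1)N$. It is unit triangular after a symmetric permutation, and it has at most three nonzeros in each row and column.

To bound the fill, first eliminate the interior cells of every array by nested dissection. This gives $O(w^2\log w)$ entries per array [12]. Then eliminate the leaves and the boundary cells in order of increasing height. Each array contributes $O(w)$ further columns with $O(w)$ entries each. Hence $f=O(NH^2)=O(n\log n)$.

Let $T(\mu)$ be the $2^H\times N$ block of $A(\mu)^{-1}$ whose rows are the outputs of the root and whose columns are the leaves. Each of its columns is the product of the parameter blocks along the path from a leaf to the root.

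### 4.2. A dimension bound

We recall three classical facts [11, 19]. A cell in row $i$ and column $l$ of a partition $\lambda$ has *content* $l-i$. Let $\operatorname{ct}(\lambda)$ be the sum of the contents.

* **Schur–Weyl duality.** We have $(\mathbb C^w)^{\otimes m}=\bigoplus_\lambda \mathbb S_\lambda(\mathbb C^w)\otimes[\lambda]$, where $\lambda$ ranges over partitions of $m$ with at most $w$ rows. The $\mathbb S_\lambda(\mathbb C^w)$ are inequivalent irreducible representations of $GL_w$. For any linear map $M$, the map $M^{\otimes m}$ acts as $\bigoplus_\lambda\mathbb S_\lambda(M)\otimes I$.
* **Hook-content formula.** The dimension of $\mathbb S_\lambda(\mathbb C^w)$ is $\prod_{\text{cells}}(w+\text{content})$ divided by a number that depends only on $\lambda$.
* **Transpositions.** The sum $\Omega$ of all transpositions of tensor factors acts on the $\lambda$ summand as the scalar $\operatorname{ct}(\lambda)$.

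**Lemma 4.2.** *The products of $N$ entries of $T(\mu)$, regarded as polynomials in $\mu$, span a space of dimension at least $\exp\big(N(H/5-1/2)\big)$.*

*Proof.* Consider a subtree of height $j$ and put $w=2^j$. Its map from leaves to outputs is a $w\times w^2$ matrix. Let $V_j\subseteq(\mathbb C^w)^{\otimes w^2}$ be the span, over all parameter values, of the tensor product of the columns of this matrix. For $j=H$, the coordinates of this tensor are products of $N$ entries of $T(\mu)$, and they span a space of dimension $\dim V_H$. It thus suffices to bound $\dim V_H$.

For a subspace $U$ of $(\mathbb C^w)^{\otimes w^2}$, define

$$
U'=\operatorname{span}\{M^{\otimes w^2}y:\ M\in\mathbb C^{2w\times w},\ y\in U\}.
$$

Independence of the parameters gives $V_{j+1}=(V_j')^{\otimes4}$. We construct $GL_w$-invariant subspaces $U_j\subseteq V_j$ all of whose irreducible constituents satisfy $\operatorname{ct}(\lambda)\le3w^3$. We start from $U_0=V_0=\mathbb C$.

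Write $U_j=\bigoplus_\lambda\mathbb S_\lambda(\mathbb C^w)\otimes Z_\lambda$ with $Z_\lambda\subseteq[\lambda]$. The images of the maps $\mathbb S_\lambda(M)$ span a nonzero invariant subspace of $\mathbb S_\lambda(\mathbb C^{2w})$, which must be the whole space. Therefore

$$
U_j'=\bigoplus_\lambda\mathbb S_\lambda(\mathbb C^{2w})\otimes Z_\lambda .
$$

For each constituent, the $w^2$ numbers $w+\text{content}$ are positive and have mean at most $4w$. The function $x\mapsto\log(1+w/x)$ is convex and decreasing. Jensen's inequality gives

$$
\frac{\dim\mathbb S_\lambda(\mathbb C^{2w})}{\dim\mathbb S_\lambda(\mathbb C^{w})}
=\prod_{\text{cells}}\Big(1+\frac{w}{w+\text{content}}\Big)\ge(5/4)^{w^2}.
$$

Thus $\dim U_j'\ge(5/4)^{w^2}\dim U_j$.

Next we estimate the mean eigenvalue of $\Omega$ on the $GL_{2w}$-invariant space $(U_j')^{\otimes4}$. Transpositions within the four groups of tensor factors contribute at most $4\cdot3w^3$. There are $6w^4$ transpositions between different groups. Let $\Pi$ be the orthogonal projector onto $U_j'$, divided by $\dim U_j'$. Its partial trace onto any single tensor factor has trace one and commutes with every unitary matrix, so it equals $I/(2w)$. The trace of a transposition between groups against $\Pi^{\otimes4}$ is the trace of the product of two such partial traces, namely $1/(2w)$. The mean eigenvalue is therefore at most $12w^3+3w^3=15w^3$.

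Every eigenvalue is at least $-8w^3$, because each constituent has $4w^2$ cells with contents greater than $-2w$. By Markov's inequality applied to $\Omega+8w^3I$, at most a fraction $23/32$ of the eigenvalues exceed $24w^3=3(2w)^3$. Let $U_{j+1}$ be the sum of the remaining constituents. Then

$$
\dim U_{j+1}\ge\tfrac14\big((5/4)^{4^j}\dim U_j\big)^4 .
$$

Taking logarithms, dividing by $4^{j+1}$ and summing over $j$ gives

$$
N^{-1}\log\dim U_H\ge H\log(5/4)-\tfrac13\log4\ge H/5-1/2 . \qquad ∎
$$

### 4.3. Proof of Theorem 4.1

Call a pair of integers $(k,S)$, with $k\ge1$ and $S\ge N$, *deficient* if

$$
(k+1)\log(2eS/N)<H/5-1/2 .
$$

There are finitely many deficient pairs. For such a pair, consider complex products $Q_0Q_1\cdots Q_k$ of size $2^H\times N$, with inner dimensions $n$, in which each factor has at most $S$ nonzeros. We call them deficient products.

Fix the patterns of the factors. A homogeneous polynomial of degree $N$ in the entries of the product is homogeneous of degree $N$ in the free entries of each factor. Such polynomials span a space of dimension at most

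$$
\binom{S+N}{N}^{k+1}\le(2eS/N)^{N(k+1)}<\exp\big(N(H/5-1/2)\big).
$$

By Lemma 4.2, some homogeneous polynomial of degree $N$ vanishes on all products with these patterns, but does not vanish identically on the matrices $T(\mu)$. There are finitely many pairs and patterns, so we can choose a real $\mu$ at which none of these polynomials vanishes. For this $\mu$, the matrix $T=T(\mu)$ is not a limit of deficient products.

Let $A_\gamma$ be obtained from $A(\mu)$ by dividing the columns of the root outputs by $\gamma>0$. This multiplies the corresponding rows of the inverse by $\gamma$. Suppose that $E=p(PA_\gamma)$ has norm at most $1/2$, where $p(\lambda)=1-\lambda\widetilde p(\lambda)$ has degree at most $k$. Then $k\ge1$ and $P$ is nonsingular, so $\operatorname{nnz}(P)\ge n$. Put

$$
Q=\widetilde p(PA_\gamma)P=(I-E)A_\gamma^{-1}.
$$

Let $E_\ast$ be the principal block of $E$ on the root outputs, and let $Q_\ast$ be the block of $Q$ in the position of $T$. Then $Q_\ast=\gamma(I-E_\ast)T+O(1)$, with a bound independent of $\gamma$, $P$ and $p$. Since $\|(I-E_\ast)^{-1}\|\le2$,

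$$
\gamma^{-1}(I-E_\ast)^{-1}Q_\ast=T+O(1/\gamma). \tag{4.1}
$$

Factor $\widetilde p$ over $\mathbb C$. The left-hand side of (4.1) becomes a product $Q_0Q_1\cdots Q_k$ of the following matrices:

* $Q_0$ is a multiple of $(I-E_\ast)^{-1}$ padded with zero columns, so it has at most $N$ nonzeros;
* each of $Q_1,\dots,Q_{k-1}$ is either the identity or a matrix $PA_\gamma-\zeta I$;
* $Q_k$ consists of the leaf columns of $P$.

Each factor has at most $S=4\operatorname{nnz}(P)$ nonzeros. Since $T$ has positive distance from the deficient products, (4.1) shows that $(k,S)$ cannot be deficient once $\gamma$ is large enough. Fix such a $\gamma$ and set $A=A_\gamma$. Every $P$ and $p$ as in the theorem then satisfy

$$
(k+1)\log\big(8e\operatorname{nnz}(P)/N\big)\ge H/5-1/2\ge H/10 .
$$

The theorem follows from $\operatorname{nnz}(P)\le sf=O(sNH^2)$, $H=\Theta(\log n)$ and $k\ge1$. ∎

## 5. Conclusions and future work

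For every nonsingular matrix of bounded degree, one explicit matrix of the size of a symbolic factorization, up to a constant factor, turns the stationary iteration into a direct method with $O(\log n)$ iterations. Increasing the size by a factor $s$ reduces this count to $O(\lceil\log n/\log s\rceil)$. In the worst case this is optimal for $s\ge\log n$, and optimal within a factor $O(\log\log n)$ for smaller $s$. Slow convergence of explicit preconditioners of this size is therefore a consequence of how they are chosen, since the single-matrix format does not force it.

The results are theoretical, and we report no numerical experiments. Our constants are large, and the bound on the cost of a solve exceeds that of two triangular solves by a factor of order $sk$. The finite precision analysis covers the storage and application of $P$, but not rounding errors made while forming it.

Several questions remain. One is whether the precision requirement can be made linear in $\kappa_2(A)$, which would presumably require avoiding $A^TA$ in the general case. Another is whether the degree assumption can be removed, and whether $f$ can be replaced by the fill of an LU factorization with an unsymmetric pattern, which may be much smaller. It would also be useful to have a version of (3.6) built from an incomplete factorization.

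## References

[1] F. L. Alvarado and R. Schreiber, *Optimal parallel solution of sparse triangular systems*, SIAM J. Sci. Comput., 14 (1993).

[2] H. Anzt, T. K. Huckle, J. Bräckle, and J. Dongarra, *Incomplete sparse approximate inverses for parallel preconditioning*, Parallel Comput., 71 (2018).

[3] M. Benzi, *Preconditioning techniques for large linear systems: a survey*, J. Comput. Phys., 182 (2002).

[4] C. Bornstein, B. Maggs, G. Miller, and R. Ravi, *Parallelizing elimination orders with linear fill*, Proc. 38th IEEE Symposium on Foundations of Computer Science, 1997.

[5] F. Brarda, T. Xu, V. Kalantzis, R. P. Li, and Y. Xi, *Factored sparse approximate inverse preconditioning via spectral optimization*, arXiv:2606.22742, 2026.

[6] R. Bridson and W.-P. Tang, *Multiresolution approximate inverse preconditioners*, SIAM J. Sci. Comput., 23 (2001).

[7] E. Carson and N. J. Higham, *Accelerating the solution of linear systems by iterative refinement in three precisions*, SIAM J. Sci. Comput., 40 (2018).

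[8] E. Carson and N. Khan, *Mixed precision iterative refinement with sparse approximate inverse preconditioning*, arXiv:2202.10204, 2022.

[9] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984).

[10] G. Ding and B. Oporowski, *Some results on tree decomposition of graphs*, J. Graph Theory, 20 (1995).

[11] W. Fulton and J. Harris, *Representation Theory: A First Course*, Springer, 1991.

[12] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973).

[13] M. J. Grote and T. Huckle, *Parallel preconditioning with sparse approximate inverses*, SIAM J. Sci. Comput., 18 (1997).

[14] N. Khan and E. Carson, *Mixed precision iterative refinement with adaptive precision sparse approximate inverse preconditioning*, arXiv:2307.03914, 2023.

[15] F. T. Leighton, *New lower bound techniques for VLSI*, Math. Systems Theory, 17 (1984).

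[16] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979).

[17] J. W. H. Liu, *The role of elimination trees in sparse factorization*, SIAM J. Matrix Anal. Appl., 11 (1990).

[18] D. G. Luenberger, *An introduction to observers*, IEEE Trans. Automat. Control, 16 (1971).

[19] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995.

[20] M. F. Murphy, G. H. Golub, and A. J. Wathen, *A note on preconditioning for indefinite linear systems*, SIAM J. Sci. Comput., 21 (2000).

[21] V. Pan and J. Reif, *Fast and efficient parallel solution of sparse linear systems*, SIAM J. Comput., 22 (1993).

[22] V. Shoup and R. Smolensky, *Lower bounds for polynomial evaluation and interpolation problems*, Comput. Complexity, 6 (1996/97).

[23] H. M. Tufo and P. F. Fischer, *Fast parallel direct solvers for coarse grid problems*, J. Parallel Distrib. Comput., 61 (2001).

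[24] D. R. Wood, *On tree-partition-width*, European J. Combin., 30 (2009).
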